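\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{Thm}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{Cor}{Corollary}
\numberwithin{equation}{section}

\def\re{\mathbb R}
\newcommand{\nr}[1]{\left\Vert #1\right\Vert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\cir}{circ}

\begin{document}

\title[A short convergence proof for CRM]
{A short convergence proof for the circumcentered-reflection method with firmly nonexpansive operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Arefidamghani, Behling, Iusem and Santos proved that the circumcentered-reflection method (CRM) converges to a common fixed point of finitely many firmly nonexpansive operators whenever there is one, and that it does so linearly under an error bound. We give a short, self-contained proof of both results. The circumcenter step is handled with two facts: Pythagoras' theorem, and the fact that the difference of the squared distances to two given points is an affine function. The proof needs no comparison with alternating projections, no auxiliary convex set and no formula for the step length. Two examples show in addition that the known bound on the asymptotic constant is sharp, and that CRM can be slower than alternating projections.
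\end{abstract}

\maketitle

\section{Introduction}\label{s1}

The Fixed Point Problem (FPP) asks for a point left fixed by each of the operators $T_1,\dots,T_m:\re^n\to\re^n$. When these are orthogonal projections onto closed convex sets, it reduces to the Convex Feasibility Problem (CFP). We work with the following larger class of operators.

\begin{Def}\label{d1}
We call $T:\re^n\to\re^n$ {\rm firmly nonexpansive} if, for all $x,y\in\re^n$,
\begin{equation}\label{e1}
\nr{T(x)-T(y)}^2+\nr{(x-T(x))-(y-T(y))}^2\le\nr{x-y}^2.
\end{equation}
\end{Def}

Pierra's reformulation \cite{Pie} replaces $T_1,\dots,T_m$ by their Cartesian product, which is firmly nonexpansive on $\re^{nm}$, and looks for a fixed point in the diagonal subspace. It is therefore enough to consider one firmly nonexpansive operator $T:\re^n\to\re^n$ and one affine manifold $U\subset\re^n$, with orthogonal projection $P_U$. The solution set is
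\[
F=\Fix(T,P_U)=\{y\in U: T(y)=y\}.
\]
The Method of Alternating Projections (MAP) for this problem iterates $S=P_U\circ T$.

The Circumcentered-Reflection Method (CRM), which originates in \cite{BBS1}, uses instead the reflections $R=2T-I$ and $R_U=2P_U-I$. The {\it circumcenter} of three points, not necessarily distinct, is a point of their affine hull equidistant from them. There is at most one, because the difference of two such points is both parallel and orthogonal to the hull. CRM iterates the operator
\[
C(x)=\cir\bigl(x,R(x),R_U(R(x))\bigr).
\]

The main theorem of Arefidamghani, Behling, Iusem and Santos \cite[Theorem 1]{ABIS} states that if $F\ne\emptyset$, then a CRM sequence started in $U$ stays in $U$ and converges to a point of $F$. We know of three routes to this result. (Statement numbers refer to the arXiv versions.)

The route taken in \cite{ABIS} goes through MAP. Two case analyses show that $C(x)\in U$ and that $S(x)$ lies between $x$ and $C(x)$. An orthogonality relation then shows that $C(x)$ is at least as close as $S(x)$ to each solution, and the descent estimate for MAP is transferred to CRM (Propositions 3.1 and 3.3--3.6 there).

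The second route is due to Behling, Bello-Cruz and Santos \cite[Lemmas 1--3 and 5]{BBS2}, for CFP. From the theory of CRM for affine manifolds, they deduce that one step solves the problem for a hyperplane and $U$. They then show that a suitable separating hyperplane meets $U$, identify $C(x)$ with the projection of $x$ onto the intersection of $U$ and the corresponding halfspace, and use the firm nonexpansiveness of that projection. The extension of this analysis in \cite[Theorem 3.5]{AABBIS} covers FPP, with separating sets $\{z:\langle z-T(x),x-T(x)\rangle\le0\}$.

The third route is to compute $C(x)$ and recognize an extrapolated MAP step, as done in \cite[Lemma 4.2]{BBILS} in the product space and in \cite[Theorem 3.2]{Bel} for two subspaces. One can then apply the estimates known for that step length; see \cite{Pie}, \cite{BCK} and \cite[Theorem 8]{Ceg}.

Each route relates CRM to another method and then uses the analysis of that method. Our purpose is to remove this intermediate stage. Given a solution $y$, the function
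\[
\varphi(z)=\nr{z-y}^2-\nr{z-C(x)}^2
\]
is affine. Its second term has the same value at the three points defining $C(x)$, so $\varphi$ is no larger at the two reflected points than at $x$. The circumcenter lies on the ray from $x$ through their midpoint, and hence $\varphi(C(x))\le\varphi(x)$. This is already the descent inequality needed for convergence.

This derivation is our contribution to the proof; the surrounding ingredients are known. For CFP, the descent inequality and the position of the circumcenter on the ray both appear in \cite{BBS2}. That $\varphi$ is affine is the classical fact behind the radical axis of two circles. The passage from descent to convergence, and to linear convergence, is the usual Fej\'er argument (see \cite{BaB}), which we write out in full.

Section \ref{s2} records two standard facts on reflections. Section \ref{s3} proves the main theorem, including the existence of the circumcenters. Section \ref{s4} derives the linear convergence result \cite[Theorem 2]{ABIS}. Section \ref{s5}, which is not needed for these proofs, addresses a question on asymptotic constants left open in \cite{ABIS}.

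\section{Two properties of reflections}\label{s2}

\begin{proposition}\label{p1}\leavevmode
\begin{itemize}
\item[i)] $T$ is firmly nonexpansive if and only if $R=2T-I$ is nonexpansive, i.e., $\nr{R(x)-R(y)}\le\nr{x-y}$ for all $x,y\in\re^n$.
\item[ii)] Let $r\in\re^n$, $p=P_U(r)$ and $r'=R_U(r)$. Then, for all $u\in U$,
\begin{equation}\label{e2}
\nr{u-r}^2=\nr{u-p}^2+\nr{p-r}^2=\nr{u-r'}^2.
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
For (i), put $a=T(x)-T(y)$ and $b=x-y-a$. The parallelogram law gives $\nr{R(x)-R(y)}^2+\nr{x-y}^2=2(\nr a^2+\nr b^2)$; compare with \eqref{e1}. Item (ii) is Pythagoras' theorem, since $p-r=r'-p$ is orthogonal to $u-p$.
\end{proof}

\section{Global convergence of CRM}\label{s3}

All that we need about circumcenters is contained in the next statement, in which $T$ plays no role.

\begin{proposition}\label{p2}
Let $x,y\in U$ and $r\in\re^n$ satisfy $\nr{r-y}\le\nr{x-y}$. Then $c=\cir(x,r,R_U(r))$ exists, belongs to $U$, and satisfies
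\begin{equation}\label{e3}
\nr{c-y}^2\le\nr{x-y}^2-\nr{x-c}^2.
\end{equation}
\end{proposition}

\begin{proof}
Let $p=P_U(r)$, the midpoint of $r$ and $r'=R_U(r)$. If $p=x$, then \eqref{e2} with $u=y$ and the hypothesis force $r=r'=x$, and $c=x$ has the required properties.

Otherwise, consider the points $c=x+t(p-x)\in U$. By \eqref{e2}, each of them is equidistant from $r$ and $r'$, and
\begin{equation}\label{e4}
\nr{c-r}^2-\nr{c-x}^2=(1-2t)\nr{p-x}^2+\nr{p-r}^2.
\end{equation}
This vanishes for some $t>0$. The corresponding $c$ lies in the affine hull of $x,r,r'$, so it is the circumcenter.

The function $\varphi(z)=\nr{z-y}^2-\nr{z-c}^2$ is affine, because the quadratic terms cancel. We have
\[
\varphi(p)=\varphi(r)\le\varphi(x),
\]
using \eqref{e2} with $u=y$ and $u=c$ in the equality, and the hypothesis together with $\nr{r-c}=\nr{x-c}$ in the inequality. So $\varphi$ is nonincreasing along the ray from $x$ through $p$. In particular $\varphi(c)\le\varphi(x)$, which is \eqref{e3}.
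\end{proof}

The main theorem follows by taking $r=R(x)$.

\begin{Thm}\label{t1}
Suppose that $T:\re^n\to\re^n$ is firmly nonexpansive, $U\subset\re^n$ is an affine manifold and $F=\Fix(T,P_U)\ne\emptyset$. For every $x^0\in U$, the sequence $x^{k+1}=C(x^k)$ is well defined, stays in $U$ and converges to a point of $F$.
\end{Thm}

\begin{proof}
Take $x\in U$ and $y\in F$. Since $R(y)=y$, Proposition \ref{p1}(i) gives $\nr{R(x)-y}\le\nr{x-y}$. By Proposition \ref{p2}, $C(x)$ exists and lies in $U$, so the sequence is well defined and stays in $U$. Also,
\[
2\nr{x-T(x)}=\nr{x-R(x)}\le\nr{x-C(x)}+\nr{C(x)-R(x)}=2\nr{x-C(x)}.
\]
Hence \eqref{e3} yields
\begin{equation}\label{e5}
\nr{x^{k+1}-y}^2\le\nr{x^k-y}^2-\nr{x^k-T(x^k)}^2\qquad\text{for all } y\in F.
\end{equation}

By \eqref{e5}, $\{x^k\}$ is bounded and $x^k-T(x^k)\to0$. Let $\bar x$ be a cluster point. As $T$ is continuous and $U$ is closed, $\bar x\in F$. By \eqref{e5} with $y=\bar x$, the sequence $\{\nr{x^k-\bar x}\}$ is nonincreasing. It has a subsequence tending to $0$, so $x^k\to\bar x$.
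\end{proof}

The comparison with MAP \cite[Propositions 3.5 and 3.6]{ABIS} and the extrapolation formula were not used above. Both can be read off from the same argument, and we record them for Section \ref{s5}.

\begin{Cor}\label{c1}
In the setting of Theorem \ref{t1}, let $x\in U\setminus F$ and $y\in F$. Then $S(x)\ne x$,
\begin{equation}\label{e6}
C(x)=x+\lambda(x)(S(x)-x),\qquad\text{where}\quad\lambda(x)=\frac{\nr{x-T(x)}^2}{\nr{x-S(x)}^2}\ge1,
\end{equation}
and $\nr{C(x)-y}^2\le\nr{S(x)-y}^2-\nr{S(x)-C(x)}^2$.
\end{Cor}

\begin{proof}
In the proof of Proposition \ref{p2} take $r=R(x)\ne x$, so that $p\ne x$. Since $P_U$ is affine, $S(x)=\frac12(x+p)$. By \eqref{e4} and \eqref{e2},
\[
2t=1+\frac{\nr{p-r}^2}{\nr{p-x}^2}=\frac{\nr{r-x}^2}{\nr{p-x}^2}=\lambda(x),
\]
which gives \eqref{e6}. Thus $S(x)$ lies between $x$ and $C(x)$ on the ray, and $\varphi(C(x))\le\varphi(S(x))$ is the last assertion.
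\end{proof}

\section{Linear convergence of CRM under an error bound}\label{s4}

The error bound considered in \cite{ABIS} is the following.

\medskip
\noindent{\bf EB}: For some $\omega>0$, every $x\in U$ satisfies $\nr{x-T(x)}\ge\omega\dist(x,F)$.
\medskip

By \eqref{e1}, $\nr{x-T(x)}\le\dist(x,F)$. So $\omega\le1$ unless $F=U$, in which case both methods are stationary after one step. We therefore take $\omega\le 1$. A sequence $\{w^k\}$ converges {\it R-linearly} to $\bar w$ if its {\it asymptotic constant} $\limsup_k\nr{w^k-\bar w}^{1/k}$ is less than $1$.

\begin{Thm}\label{t2}
In the setting of Theorem \ref{t1}, suppose that {\bf EB} holds. Then the CRM sequence started at any $x^0\in U$ and the MAP sequence started at any $z^0\in\re^n$ converge R-linearly to points of $F$, with asymptotic constants at most $\sqrt{1-\omega^2}$.
\end{Thm}

\begin{proof}
For $z\in\re^n$ and $y\in F$, \eqref{e2} and \eqref{e1} give
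\[
\nr{S(z)-y}^2\le\nr{T(z)-y}^2\le\nr{z-y}^2-\nr{z-T(z)}^2.
\]
Hence, if $\{w^k\}_{k\ge1}$ denotes either of the two sequences, it lies in $U$ and satisfies \eqref{e5}. By the last paragraph of the proof of Theorem \ref{t1}, it converges to some $\bar w\in F$.

Let $y^k$ be a point of the closed set $F$ nearest to $w^k$, and let $d_k=\nr{w^k-y^k}$. By \eqref{e5} and {\bf EB},
\[
d_{k+1}^2\le\nr{w^{k+1}-y^k}^2\le(1-\omega^2)d_k^2.
\]
Since $\nr{w^j-y^k}$ is nonincreasing in $j$, we also have $\nr{\bar w-y^k}\le d_k$. Therefore
\[
\nr{w^k-\bar w}\le2d_k\le2d_1(1-\omega^2)^{(k-1)/2}.\qedhere
\]
\end{proof}

\section{Two examples on the asymptotic constant}\label{s5}

When $T$ is an orthogonal projection, the bound for CRM improves to $\sqrt{(1-\omega^2)/(1+\omega^2)}$; see \cite[Theorem 3.5]{ABBIS}. The authors of \cite{ABIS} ask whether CRM also has a better asymptotic constant than MAP for firmly nonexpansive $T$. Without further assumptions it does not, whether one compares the best bounds in terms of $\omega$ or the sequences issued from a common point. We begin with the bounds.

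\begin{proposition}\label{p3}
For each $\omega\in(0,1)$ there is an instance satisfying {\bf EB} for which the asymptotic constant of CRM equals $\sqrt{1-\omega^2}$.
\end{proposition}

\begin{proof}
Write $\omega=\sin\theta$ with $0<\theta<\pi/2$. Take $U=\re^2$ and let $R$ be the rotation by $2\theta$ about the origin. By Proposition \ref{p1}(i), $T=\frac12(I+R)$ is firmly nonexpansive. We have $F=\{0\}$, $\nr{x-T(x)}=\omega\nr x$ and $\nr{T(x)}=\sqrt{1-\omega^2}\nr x$. Finally, $R_U=I$, so $C(x)$ is the midpoint of $x$ and $R(x)$, which is $T(x)$.
\end{proof}

In the second example, the first CRM step overshoots into a region where $T$ contracts slowly.

\begin{proposition}\label{p4}
For each $\varepsilon\in(0,1/4)$ there are an instance in $\re^3$ satisfying {\bf EB} and a starting point in $U$ from which MAP has asymptotic constant $1/2$, while CRM has asymptotic constant at least $1-2\varepsilon$.
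\end{proposition}

\begin{proof}
Take $U=\{(s,u,0):s,u\in\re\}$ and
\[
T(s,u,v)=\Bigl((1-\varepsilon)\min\{s,0\},\ \frac{u+v}2,\ \frac{u+v}2\Bigr).
\]
The reflection $R$ swaps $u$ and $v$, and acts on $s$ by a continuous piecewise linear function with slopes $1-2\varepsilon$ and $-1$. So $R$ is nonexpansive and $T$ is firmly nonexpansive.

For $x=(s,u,0)$, put $a=s$ if $s\ge0$ and $a=\varepsilon s$ if $s<0$. Then
\[
x-T(x)=(a,u/2,-u/2),\qquad x-S(x)=(a,u/2,0).
\]
Thus $F=\{0\}$, {\bf EB} holds with $\omega=\varepsilon$, and for $x\ne0$,
\[
\lambda(x)=\frac{a^2+u^2/2}{a^2+u^2/4}\in[1,2].
\]

Start at $(1,1,0)$. The MAP iterates are $(0,2^{-k},0)$ for $k\ge1$. Let $s_k$ be the first coordinate of the CRM iterate $x^k$. Since $\lambda(x^0)=6/5$, \eqref{e6} gives $s_1=-1/5$. Whenever $s_k<0$, it gives $s_{k+1}=(1-\varepsilon\lambda(x^k))s_k\le(1-2\varepsilon)s_k<0$. Hence $\nr{x^k}\ge\frac15(1-2\varepsilon)^{k-1}$ for all $k\ge1$.
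\end{proof}

\end{document}
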